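# Synthesis of Recovering Systems: Decidable for CTL, Undecidable for Robust CTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust CTL (rCTL) grades the violations of a specification, and its synthesis problem is no harder than that of CTL. It does not ensure, however, that the synthesized system itself recovers from a disturbance. We call a system *recovering* if the effect of a corrupted input prefix on its outputs ends after a finite time that does not depend on the later inputs. For finite-state systems, this is the robustness notion of Doyen, Henzinger, Legay, and Ničković, with all inputs subject to disturbance.

We show that it is undecidable whether an rCTL formula is realized with a given value by a recovering system. The same holds for GR(1) specifications, and hence for LTL and CTL\*. It also holds for systems whose output depends only on the last $k$ inputs, for some $k$ that is not given in advance. In contrast, for CTL and for rCTL without weak until, the synthesis of recovering systems is EXPSPACE-complete, and the synthesis of systems with a bounded input window is decidable.

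## 1 Introduction

A brief disturbance should not derail a reactive system forever. Robust LTL [2] and its branching-time counterparts rCTL and rCTL\* [1] express this requirement with five truth values. One of them, $0111$, says that an invariant fails only finitely often. A robust implication therefore demands that finitely many violations of an assumption cause only finitely many violations of a guarantee. The approach asks the designer for no bounds or costs. Moreover, Nayak, Neider, Roy, and Zimmermann [1] proved that model checking, satisfiability, and synthesis have the same complexity for rCTL as for CTL.

These logics compare executions with a formula. They do not compare a disturbed execution with the one that would have occurred without the disturbance. Consider a robot that switches between two docks whenever a sensor reports a visitor. A single false report reverses its position for the rest of time. A robot that uses the second dock exactly when a visitor was reported in the last ten steps has no such defect.

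Doyen et al. [3] formalized this difference for sequential circuits and showed how to check a given circuit. Their notion, too, needs no parameter from the designer. It is closely tied to branching time: a finite-state system satisfies it exactly when finitely many input errors change the value of *every* rCTL formula at only finitely many moments (Proposition 1).

In this work, we ask whether such systems can be synthesized. We consider three increasingly restrictive requirements:

- a system is *recovering* if the effect of each corrupted prefix ends after some time that is independent of the later inputs;
- it has *bounded recovery* if one such time works for all prefixes; and
- it is *definite* if, for some $k$, its output is a function of the last $k$ inputs.

Our main result (Section 4) is that all three synthesis problems are undecidable for rCTL. They are undecidable already for GR(1) specifications [4] with eight fairness assumptions and eight fairness guarantees. In particular, no algorithm decides whether an LTL specification can be implemented by a shift register on the inputs followed by combinational logic.

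The proof rests on the fact that a recovering system must eventually treat two different histories alike. It then carries the outstanding fairness obligations of both. Hence the ranks of these obligations satisfy closure conditions with *two* premises, and we show that such conditions can describe finite grids.

Our second result (Section 5) is that all three problems are decidable for CTL, and for rCTL without weak until. The first two are EXPSPACE-complete. So once the implementation has to recover, the step from CTL to rCTL crosses the border of decidability. Table 1 summarizes the situation.

**Table 1.** Synthesis for different classes of systems. The first column is known [1, 4], and the other two are proved here. A complexity class indicates completeness.

| | Unrestricted | Recovering or bounded recovery | Definite |
|---|---|---|---|
| CTL | EXPTIME | EXPSPACE | decidable |
| rCTL without weak until | EXPTIME | EXPSPACE | decidable |
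| rCTL | EXPTIME | undecidable | undecidable |
| GR(1) | decidable | undecidable | undecidable |
| LTL, CTL\*, rCTL\* | 2EXPTIME | undecidable | undecidable |

## 2 Notation and Review of Robust CTL

Let $\mathcal I$ and $\mathcal O$ be disjoint finite sets of input and output propositions. They are part of each problem instance. Put $\Sigma=2^{\mathcal I}$ and $\Gamma=2^{\mathcal O}$.

A *strategy* is a map $f\colon\Sigma^+\to\Gamma$. It is *finite-state* if a Mealy machine computes it. It induces a Kripke structure $M_f$ whose states, called *nodes*, are the words in $\Sigma^+$. The initial nodes are the words of length one, and the successors of $u$ are the words $u\sigma$. A node $u$ with last letter $\sigma$ has the label $\lambda(u)=\sigma\cup f(u)$.

### 2.1 Syntax

We write CTL with the quantifiers $\exists,\forall$ and the operators $\bigcirc,\Diamond,\Box,\mathbf U,\mathbf W$. The syntax of rCTL is the same, except that temporal operators are dotted, as in $\boxdot$ and $\dot{\mathbf W}$. The size of a formula is its number of distinct subformulas.

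We need only those GR(1) specifications that have no initial or safety assumptions. They are the LTL formulas
$$\iota\;\wedge\;\Box\psi\;\wedge\;\Big(\bigwedge_i\Box\Diamond\alpha_i\Rightarrow\bigwedge_j\Box\Diamond\gamma_j\Big),$$
where $\iota,\alpha_i,\gamma_j$ are propositional and $\psi$ is a Boolean condition on two consecutive labels.

### 2.2 Semantics

An rCTL formula takes a value in the chain $0000<0001<0011<0111<1111$. We recall what we use from [1].

Atomic propositions have the value $0000$ or $1111$. Conjunction and $\forall$ are minima, and disjunction and $\exists$ are maxima. Negation maps $1111$ to $0000$ and all other values to $1111$. An implication has the value $1111$ if the value of its premise is at most that of its conclusion. Otherwise it has the value of its conclusion.

For $b>0000$, let $\Psi_b$ be the property that $\Psi$ has value at least $b$.

- A dotted next, eventually, or until formula has value at least $b$ if and only if the classical operator holds for the corresponding properties $\Psi_b$.
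- For $b=1111,0111,0011,0001$, the formula $\boxdot\Psi$ has value at least $b$ if and only if $\Box\Psi_b$, $\Diamond\Box\Psi_b$, $\Box\Diamond\Psi_b$, $\Diamond\Psi_b$ holds, respectively.
- For $b=0111$, the formula $\Phi\,\dot{\mathbf W}\,\Psi$ has value at least $b$ if and only if $\Diamond\Box\Phi_b\vee\Diamond\Psi_b$ holds.

The dotted version of an implication-free CTL formula has value $1111$ exactly where the original formula holds.

A strategy $f$ *realizes* a CTL formula if the formula holds at all initial nodes of $M_f$. It realizes an LTL formula if the formula holds on all paths from these nodes. An rCTL specification is a formula with a threshold $b$, and it is realized if the value is at least $b$ at all initial nodes.

## 3 Recovering Strategies

We call a strategy $f$

- *recovering* if, for all $u,v$ of equal length, there is an $m$ such that $f(uw)=f(vw)$ for all $w$ with $|w|\ge m$;
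- of *bounded recovery* if one number $k\ge1$, the *recovery time*, can serve as $m$ for all such $u,v$;
- *definite* with *window* $k\geq 1$ if $f(uw)=f(w)$ for all $u$ and all $w$ of length $k$.

Each condition implies the previous one. With recovery time $k$, the output may depend on the last $k$ inputs and on the current time. With window $k$, it depends on these inputs alone. The window does not contain past outputs.

Two nodes are *twins*, written $u\sim v$, if $\lambda(uw)=\lambda(vw)$ for all $w\in\Sigma^*$. Twins agree on all state formulas, and $u\sim v$ implies $uw\sim vw$. A strategy is recovering if and only if, for all nodes $u,v$ of equal length, $uw\sim vw$ holds for all sufficiently long $w$.

The following observation connects recovery with rCTL. Its pumping argument is of the kind used to analyze circuits in [3].

**Proposition 1.** *For a finite-state strategy $f$, the following are equivalent.*

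1. *$f$ has bounded recovery.*
2. *$f$ is recovering.*
3. *If $x,y\in\Sigma^\omega$ differ in finitely many positions, then every rCTL formula has the same value at their prefixes of length $n$, for all but finitely many $n$.*

*Proof.* The implications from 1 to 2 and from 2 to 3 are immediate.

Assume 3. There are finitely many twin classes, say $c$. Any two of them are distinguished by a formula of nested existential next operators that spells out a finite path. Hence the prefixes of $x$ and $y$ as in 3 are eventually twins.

Suppose that $|u|=|v|$, $|w|\ge c^2$, and $uw\not\sim vw$. Then the pair of classes of $(uw',vw')$ is the same for two prefixes $w'=w_1$ and $w'=w_1w_2$ of $w$, with $w_2$ nonempty. So the prefixes of $uw_1w_2^\omega$ and $vw_1w_2^\omega$ are not eventually twins, a contradiction. Thus $c^2$ is a recovery time. ∎

## 4 Recovering Synthesis for rCTL and GR(1)

In this section, we prove the main result.

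**Theorem 2.** *Let $\mathcal C$ be a class of strategies that contains all definite strategies and only recovering ones. Realizability by a strategy in $\mathcal C$ is undecidable for*

1. *GR(1) specifications with eight fairness assumptions and eight fairness guarantees, and*
2. *rCTL formulas with threshold $0111$.*

A *Wang tile* is a unit square with coloured edges. We reduce from the following undecidable problem [6, 7]: given a nonempty finite set $\mathcal T$ of Wang tiles, can some nonempty rectangle be tiled so that adjacent edges match and all boundary edges are white? The reduction passes through systems of closure rules on vectors of ordinals.

### 4.1 Rule Systems

A *rule system* has a finite set $K$ of *coordinates*, finitely many *symbols*, and finitely many *rules*. Each symbol $X$ has a nonempty *scope* $K_X\subseteq K$.

A *test* consists of a symbol $Y$ and some coordinates from $K_Y$, which the test *mentions*. Some of these may be marked as *strict*. For instance, $Y(a,b^-)$ mentions $a$ and $b$, and $b$ is strict. A rule has the form
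$$X_1\to\theta_1\vee\dots\vee\theta_k\qquad\text{or}\qquad X_1\wedge X_2\to\theta_1\vee\dots\vee\theta_k,$$
with $k\ge1$. Its *premises* $X_j$ are symbols with disjoint scopes, and the tests $\theta_j$ mention only coordinates from these scopes. Every symbol must occur in some rule.

An *interpretation* assigns to each symbol $X$ a nonempty set $[X]$ of vectors of ordinals indexed by $K_X$. A test with symbol $Y$ *holds* for a vector $z$ if it has a *witness*. This is a vector $y\in[Y]$ with $y_i\le z_i$ for all mentioned $i$, and $y_i<z_i$ for all strict $i$.

An interpretation is a *model* if, for every rule and every choice of one vector for each premise, some test of the rule holds for the combined vector. A model is *finite* if it consists of finitely many vectors of natural numbers.

We also write tests with ordinals in place of coordinates. Thus $Y(\alpha,\beta^-)$ says that some vector in $[Y]$ has its first listed entry at most $\alpha$ and its second below $\beta$.

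A test that holds for $z$ holds for all larger vectors. So in a model we may apply a rule to the witnesses of tests that mention the full scopes of its premises. A bound that is strict in a premise then remains strict in the conclusion.

### 4.2 From Tilings to Rule Systems

We define a rule system $\mathcal R_{\mathcal T}$ with the eight coordinates $a,b,c,d,a',b',c',d'$. The horizontal axis uses four symbols $P,Q,L,G$ with scopes $\{a,b\}$, $\{c,d\}$, $\{c,b\}$, $\{a,d\}$, and the following rules:
$$
\begin{aligned}
&\text{(R1)}&P\wedge Q&\to L(c,b)\vee G(a,d^-),\\
&\text{(R2)}&P\wedge Q&\to L(c^-,b)\vee G(a,d),\\
&\text{(R3)}&L\wedge G&\to P(a,b)\vee Q(c^-,d),\\
&\text{(R4)}&L\wedge G&\to P(a,b^-)\vee Q(c,d),\\
&\text{(R5)}&L&\to Q(c),\\
&\text{(R6)}&G&\to Q(d).
\end{aligned}
$$
Intuitively, $P$ and $Q$ are two copies of the set of columns, and $L$ and $G$ compare a column of one copy with a column of the other. We abbreviate "not equal" and "not the successor" by
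$$\mathrm{Neq}=L(c^-,b)\vee G(a,d^-),\qquad \mathrm{Nsucc}=L(c,b)\vee G(a^-,d^-).$$
The vertical axis is a primed copy of all this.

For each tile $t$, we add a symbol $A_t$ with scope $\{a,b,a',b'\}$ and a symbol $B_t$ with scope $\{c,d,c',d'\}$. The remaining rules are:

- **(T1)** $P\wedge P'\to\bigvee_tA_t(a,b,a',b')$ and $Q\wedge Q'\to\bigvee_tB_t(c,d,c',d')$.
- **(T2)** $A_s\wedge B_t\to\mathrm{Neq}\vee\mathrm{Neq}'$, whenever $s\ne t$.
- **(T3)** $A_s\wedge B_t\to\mathrm{Nsucc}\vee\mathrm{Neq}'$, whenever $s$ does not fit to the right of $t$.
- **(T4)** $A_s\wedge B_t\to\mathrm{Neq}\vee\mathrm{Nsucc}'$, whenever $s$ does not fit above $t$.
- **(T5)** $A_t\to P(a^-)$, $A_t\to P(b^-)$, $A_t\to P'(a'^-)$, and $A_t\to P'(b'^-)$, whenever the left, right, bottom, and top edge of $t$, respectively, is not white.

**Lemma 3.** *If $\mathcal T$ tiles a rectangle with white boundary, then $\mathcal R_{\mathcal T}$ has a finite model.*

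*Proof.* Let the cells be $\{0,\dots,m\}\times\{0,\dots,m'\}$. By juxtaposing copies of the rectangle, we may assume $m,m'\ge1$.

Interpret each of $P,Q,L,G$ by $\{(i,m-i):0\le i\le m\}$, with the first entry at coordinate $a$ or $c$. For $(a,b)=(i,m-i)$ and $(c,d)=(j,m-j)$, the tests have the following meanings.

| $L(c,b)$ | $L(c^-,b)$ | $G(a,d)$ | $G(a,d^-)$ | $G(a^-,d^-)$ |
|---|---|---|---|---|
| $i\le j$ | $i<j$ | $j\le i$ | $j<i$ | $j+2\le i$ |

This gives (R1) and (R2). It also shows that $\mathrm{Neq}$ means $i\ne j$ and that $\mathrm{Nsucc}$ means $i\ne j+1$.

For $(c,b)=(k,m-k)$ and $(a,d)=(l,m-l)$, rule (R3) says "$k\le l$ or $l<k$", and (R4) says "$k<l$ or $l\le k$". Rules (R5) and (R6) are clear. The vertical axis is treated likewise, using $m'$.

Let $[A_t]$ and $[B_t]$ contain $(i,m-i,i',m'-i')$ for every cell $(i,i')$ that carries $t$. To make these sets nonempty, add to each of them the vector whose entries all equal $m+m'+1$. For vectors that come from cells, (T1)–(T5) hold because the tiling is correct.

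The additional vector satisfies (T5). It remains to check (T2)–(T4) when it is chosen for a premise. If it is chosen for $B_t$, then $L(c^-,b)$ holds. If it is chosen only for $A_s$, then $L(c^-,b)$ holds when $j>0$, and $G(a,d^-)$ holds when $j<m$. So $\mathrm{Neq}$ holds in all cases, and so does $\mathrm{Neq}'$. Each of (T2)–(T4) contains one of the two. ∎

The converse holds even for infinite models, because the minimal elements of a set of pairs of ordinals form a finite staircase.

**Lemma 4.** *If $\mathcal R_{\mathcal T}$ has a model, then $\mathcal T$ tiles a rectangle with white boundary.*

*Proof.* List the componentwise minimal elements of $[P]$ by increasing first entry. Their second entries decrease, so the list is finite. Write it as $p_i=(a_i,b_i)$ for $0\le i\le m$. Every element of $[P]$ lies above some $p_i$. Hence all of
$$P(a_i^-,b_i),\qquad P(a_i,b_i^-),\qquad P(a_{i+1}^-,b_i^-),\qquad P(a_0^-),\qquad P(b_m^-)\tag{1}$$
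are false. The analogous statements are false for the minimal elements $(c_j,d_j)$, $0\le j\le n$, of $[Q]$. We refer to both groups as (1).

*Step 1. For every $i$, there is a $j$ such that $L(c_j,b_i)$ and $G(a_i,d_j)$ hold.*

By (R6) and (1), $G(a_i,d_n^-)$ is false. So (R1) gives $L(c_n,b_i)$. Let $j$ be least with $L(c_j,b_i)$, and suppose that $G(a_i,d_j)$ is false.

Then (R2) gives $L(c_j^-,b_i)$, and (R5) and (1) give $j>0$. By the choice of $j$, rule (R1) gives $G(a_i,d_{j-1}^-)$. Now (R4) yields $P(a_i,b_i^-)$ or $Q(c_j^-,d_{j-1}^-)$. Both contradict (1).

Write $q_i$ for the pair $(c_j,d_j)$ obtained in this way.

*Step 2. $\mathrm{Neq}$ is false for $(p_i,q_i)$. If $i<m$, then $\mathrm{Nsucc}$ is false for $(p_{i+1},q_i)$.*

Let $q_i=(\gamma,\delta)$. Each of the four tests in question, combined with a fact from Step 1, contradicts (1):

| Test | Combined with | Rule | Consequence |
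|---|---|---|---|
| $L(\gamma^-,b_i)$ | $G(a_i,\delta)$ | (R4) | $P(a_i,b_i^-)$ or $Q(\gamma^-,\delta)$ |
| $G(a_i,\delta^-)$ | $L(\gamma,b_i)$ | (R4) | $P(a_i,b_i^-)$ or $Q(\gamma,\delta^-)$ |
| $L(\gamma,b_{i+1})$ | $G(a_i,\delta)$ | (R3) | $P(a_i,b_{i+1})$ or $Q(\gamma^-,\delta)$ |
| $G(a_{i+1}^-,\delta^-)$ | $L(\gamma,b_i)$ | (R4) | $P(a_{i+1}^-,b_i^-)$ or $Q(\gamma,\delta^-)$ |

The third row uses $b_{i+1}<b_i$.

*Step 3. The tiling.*

Define $p'_{i'}$ and $q'_{i'}$, for $0\le i'\le m'$, in the same way on the vertical axis. By (T1), each cell $(i,i')$ has tiles $s=s(i,i')$ and $t=t(i,i')$ such that $A_s(p_i,p'_{i'})$ and $B_t(q_i,q'_{i'})$ hold.

By Step 2 and (T2), $s(i,i')=t(i,i')$. By Step 2 and (T3), $s(i+1,i')$ fits to the right of $t(i,i')$. Vertical neighbours fit by (T4). Finally, (T5) and the last two statements of (1) show that the boundary is white. ∎

### 4.3 From Rule Systems to Specifications

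We now turn a rule system $\mathcal R$ into a specification. Each coordinate becomes a fairness obligation. The system has to guess certain bits of the next input, and a wrong guess releases it from obligations.

To keep an obligation alive, the environment must therefore copy the system's guesses. This lets a definite strategy use its input window as memory. On the other hand, the environment can copy from two different histories at once, on disjoint scopes. Recovery then forces the system to combine the two.

An *option* of a rule $r$ is a pair $(r,\theta)$, where $\theta$ is a test of $r$. The input letters are:

- $\mathsf{hold}(r,\beta)$, where $r$ is a rule and $\beta$ assigns a bit to each premise of $r$. The *leading bit* of the letter is the bit of the first premise.
- $\mathsf{fire}(o)$, where $o$ is an option.

At a node ending in $\mathsf{hold}(r,\beta)$, the premises of $r$ are *active*. At a node ending in $\mathsf{fire}(r,\theta)$, the symbol of $\theta$ is active. In both cases, the active symbols have disjoint scopes.

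An output consists of

- a *guess* $g(X)\in\{0,1\}$ for every symbol $X$,
- a *signal*, which is $0$, $1$, or an option, and
- propositions $\mathit{drop}_i$ and $\mathit{charge}_i$ for every coordinate $i$.

Letters and signals are encoded by propositions, and unused codes are read as some fixed value.

The step from a node $u$ to $u\sigma$ *keeps* the coordinate $i$ in exactly two cases:

- **(K1)** $\sigma=\mathsf{hold}(r,\beta)$, some premise $X$ of $r$ with $i\in K_X$ is active at $u$, and $\beta(X)$ equals the guess $g(X)$ at $u$.
- **(K2)** $\sigma=\mathsf{fire}(r,\theta)$, the last letter of $u$ holds $r$, the signal at $u$ is $(r,\theta)$, and $\theta$ mentions $i$.

The step *charges* $i$ if (K2) applies and $i$ is strict in $\theta$. The specification $\varphi_{\mathcal R}$ requires the following on every path.

- **(S1)** After each step, $\mathit{drop}_i$ holds if and only if the step did not keep $i$, and $\mathit{charge}_i$ holds if and only if it charged $i$.
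- **(S2)** If the first letter is a hold, then the first signal is its leading bit. If two consecutive letters hold the same rule $r$, then the later signal equals the earlier one or is an option of $r$.
- **(S3)** For every $i$, we have $\Box\Diamond\,\mathit{charge}_i\Rightarrow\Box\Diamond\,\mathit{drop}_i$.

**Lemma 5.** *If a recovering strategy realizes $\varphi_{\mathcal R}$, then $\mathcal R$ has a model.*

*Proof.* Write $v\prec_iu$ if $v$ extends $u$, all steps from $u$ to $v$ keep $i$, and at least one of them charges $i$. By (S1) and (S3), this relation is well-founded. Define the ordinal rank
$$\rho_i(u)=\sup\{\rho_i(v)+1:v\prec_iu\}.$$
A step that keeps $i$ does not increase $\rho_i$, and a step that charges $i$ decreases it. Twins have equal ranks.

Put
$$[X]=\{(\rho_i(u))_{i\in K_X}: X\text{ is active at }u\}.$$
This set is nonempty because $X$ occurs in some rule.

Consider a rule $r$ with premises $X_1,X_2$, and nodes $u_1,u_2$ such that $X_j$ is active at $u_j$. If $r$ has one premise, take $X_2=X_1$ and $u_2=u_1$. We must find a test of $r$ that holds for the two rank vectors.

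Appending a letter $\mathsf{hold}(r,\beta)$ that copies the current guess for $X_j$ leaves $X_j$ active and keeps all of $K_{X_j}$. This can only lower the ranks on $K_{X_j}$. So we may assume that $u_1$ and $u_2$ have the same length $n$.

Now define *one* infinite continuation $\sigma_1\sigma_2\cdots$ for both nodes. Let $\sigma_{k+1}=\mathsf{hold}(r,\beta)$, where $\beta(X_j)$ is the guess for $X_j$ at $u_j\sigma_1\cdots\sigma_k$. For every prefix $w$ of this continuation,
$$\rho_i(u_jw)\le\rho_i(u_j)\qquad\text{for } j=1,2 \text{ and all }i\in K_{X_j}.\tag{2}$$

For $z\in\{0,1\}$, let $v_z$ consist of $n$ copies of a letter that holds $r$ and has leading bit $z$. Since the strategy is recovering, some nonempty prefix $w$ satisfies
$$u_1w\sim u_2w\sim v_0w\sim v_1w.$$
By (S2), the signal at $v_zw$ is $z$ or an option of $r$. The four nodes have the same signal, so it must be an option $(r,\theta)$.

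As $u_1w\sim u_2w$, both sets of bounds in (2) hold at the single node $u_1w$. The step from there to $u_1w\,\mathsf{fire}(r,\theta)$ keeps every coordinate mentioned by $\theta$ and charges the strict ones. The symbol of $\theta$ is active at the new node. Its rank vector there is a witness for $\theta$. ∎

**Lemma 6.** *If $\mathcal R$ has a finite model, then a definite strategy realizes $\varphi_{\mathcal R}$.*

*Proof.* Choose $N\ge2$ and surjections $e_X\colon\{0,\dots,N\}\to[X]$. The strategy maintains a register of $N$ bits for each active symbol $X$. A register with $h$ ones has the *content* $e_X(h)$. The guess $g(X)$ is the first bit of the register, or $0$ if $X$ is inactive. All choices below are fixed functions of the data mentioned.

*Signals.* A node is *ready* if it ends in $N$ letters that hold the same rule $r$. Its signal is then an option of $r$ whose test holds for the contents of the premises. Such an option exists because we have a model.

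At any other node ending in a hold of $r$, consider the maximal final sequence of holds of $r$. The signal is the leading bit of its first letter. After a fire, the signal is $0$.

These signals satisfy (S2). The propositions $\mathit{drop}_i$ and $\mathit{charge}_i$ are false initially and are then set according to (S1).

*Registers.* On $\mathsf{hold}(r,\beta)$, every premise $X$ that was not active first receives the register $0^N$. Then the register of every premise $X$ loses its first bit, and $\beta(X)$ is appended.

On $\mathsf{fire}(r,\theta)$, the symbol of $\theta$ receives a new register. If the previous signal was $(r,\theta)$, its content is a witness of $\theta$ for the previous contents. Otherwise the register is $0^N$.

*Condition (S3).* Suppose that all steps keep $i$ from some point on. From then on, exactly one active symbol has $i$ in its scope. Consider the $i$-entry of its content.

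A step of kind (K1) appends the very bit that it removes, so the content is unchanged. A step of kind (K2) does not increase the entry, and decreases it if $i$ is charged. Hence $i$ is charged only finitely often.

*Definiteness.* At a ready node, the registers consist of the bits supplied by the last $N$ letters. At every node, these letters therefore determine the signal.

Let $X$ be active, and let $h$ be the number of consecutive final letters that are holds with premise $X$. If $h\ge N$, the last $N$ letters determine the register of $X$. Otherwise the register was created just before these $h$ shifts, either as $0^N$ or by a fire. A register created by a fire is determined by that letter and the $N$ letters before it.

So the last $2N$ letters determine all guesses and the signal. The last $2N+1$ letters determine the whole output. ∎

### 4.4 Undecidability

It remains to express the specification in the two logics.

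*Proof of Theorem 2.* Let $\mathcal R=\mathcal R_{\mathcal T}$. By Lemmas 3 and 6, a tiling yields a definite strategy realizing $\varphi_{\mathcal R}$. By Lemmas 5 and 4, a recovering strategy realizing $\varphi_{\mathcal R}$ yields a tiling. So $\varphi_{\mathcal R}$ is realizable in $\mathcal C$ if and only if a tiling exists.

*GR(1).* Conditions (S1) and (S2) constrain only the first label and pairs of consecutive labels. We claim that, on paths satisfying (S1), condition (S3) is equivalent to
$$\bigwedge_{i\in K}\Box\Diamond(\mathit{charge}_i\vee\mathit{drop}_i)\;\Rightarrow\;\bigwedge_{i\in K}\Box\Diamond\,\mathit{drop}_i.\tag{3}$$
Clearly (S3) implies (3). Conversely, let $i$ be charged infinitely often and dropped finitely often. Then there are infinitely many fires. We show that every $j\ne i$ is dropped infinitely often, so that (3) fails.

Suppose that both $i$ and $j$ are always kept from some point on. After a fire, both lie in the scope of the only active symbol $Y$. Holds that keep $i$ leave $Y$ active. So at the next fire, $Y$ is a premise, and the test mentions two coordinates of this one premise.

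In $\mathcal R_{\mathcal T}$, only the rules (T1) have such tests. Thus all later fires use (T1), and each activates a premise of the next. This is impossible, since (T1) activates some $A_t$ or $B_t$, and these are not premises of (T1).

*rCTL.* Express (S1) and (S2) by an implication-free CTL formula using $\forall\Box$ and $\forall\bigcirc$, and let $\Theta$ be its dotted version. Put
$$\Psi^i=\forall(\neg\mathit{charge}_i\;\dot{\mathbf W}\;\mathit{drop}_i),\qquad \Phi=\neg\neg\Theta\wedge\bigwedge_{i\in K}\forall\boxdot\Psi^i.$$
The formula $\neg\neg\Theta$ has value $1111$ if (S1) and (S2) hold, and $0000$ otherwise. The formula $\Psi^i$ has value at least $0111$ at a node if and only if all paths from that node satisfy $\Diamond\Box\neg\mathit{charge}_i\vee\Diamond\mathit{drop}_i$.

If (S3) holds on all paths, this is the case at every node. If a path violates (S3) for $i$, it fails at all sufficiently late nodes of that path. Hence a strategy realizes $\Phi$ with threshold $0111$ if and only if it realizes $\varphi_{\mathcal R}$. ∎

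Theorem 2 also holds for the threshold $1111$. Add an output $z$, and let $\Theta$ require that $z$ is false exactly at the initial nodes. There, $\forall\boxdot z$ has value $0111$. Now use the formula $\neg\neg\Theta\wedge(\forall\boxdot z\Rightarrow\bigwedge_i\forall\boxdot\Psi^i)$.

Undecidability for LTL, CTL\*, and rCTL\* follows, since each of these logics contains GR(1) or rCTL. We also obtain the following.

**Corollary 7.** *No computable function of the specification bounds the least recovery time of those GR(1) specifications that are realizable with bounded recovery.*

*Proof.* A strategy with recovery time $k$ is given by an infinite sequence of tables, each mapping words of length at most $k$ to outputs. The sequences that realize a given LTL formula form an effectively $\omega$-regular language. So realizability with a given recovery time is decidable, and a computable bound would contradict Theorem 2. ∎

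## 5 Recovering Synthesis for CTL

For CTL, the ranks of Section 4 are not needed. All pending eventualities can be fulfilled within a bounded time, so a system can alternate between merging histories and fulfilling eventualities. We prove this for all alternating Büchi automata.

### 5.1 A Characterization

An *alternating Büchi automaton* $\mathcal A=(Q,q_0,\delta,F)$ assigns to each state $q$ and label $\lambda$ a positive Boolean formula $\delta(q,\lambda)$ over atoms $\exists q'$ and $\forall q'$. These send the state $q'$ to some successor and to all successors, respectively. Every CTL formula has an equivalent automaton with linearly many states [8]. We say that $\mathcal A$ *accepts* $f$ if it accepts $M_f$ at all initial nodes.

A *type* is a pair $\tau=(\lambda,S)$ of a label and a set $S\subseteq Q$. It is *initial for* $\sigma$ if $\lambda$ has input part $\sigma$ and $q_0\in S$.

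A *move* from $\tau$ gives, for each $\sigma\in\Sigma$, a successor type $\tau_\sigma=(\lambda_\sigma,S_\sigma)$ with input part $\sigma$, and a relation $E_\sigma\subseteq S\times S_\sigma$. It must satisfy $\delta(q,\lambda)$ for all $q\in S$. Here $\exists q'$ means that $(q,q')\in E_\sigma$ for some $\sigma$, and $\forall q'$ means that this holds for all $\sigma$.

A *run* assigns a type and a move to every node. Each node $\sigma$ of length one receives a type that is initial for $\sigma$, and $u\sigma$ receives the $\sigma$-successor given by the move at $u$. The labels of a run define a strategy. A *thread* is a sequence of states that starts at any node and is linked by the relations $E_\sigma$ along a path. The run is *accepting* if every infinite thread visits $F$ infinitely often.

Büchi games have uniform memoryless winning strategies [9]. Hence $\mathcal A$ accepts $f$ if and only if some accepting run defines $f$. Applying this fact to the quotient of $M_f$ by $\sim$ gives an accepting run in which twins have the same type and move. We call such a run *canonical*.

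Consider the following game. Its positions are the triples $(\tau,O,\tau')$, where $O$ is a subset of the state set of $\tau$. The system picks moves from $\tau$ and $\tau'$, and the environment picks $\sigma$. The next position is
$$(\tau_\sigma,\;E_\sigma(O)\setminus F,\;\tau'_\sigma),$$
where $E_\sigma$ belongs to the first move. As in the breakpoint construction [10], $O$ tracks the threads that still owe a visit to $F$.

For a set $U$ of types, let $Z_\ell(U)$ be the set of positions from which the system can force the play to be in $\{(\xi,\emptyset,\xi):\xi\in U\}$ after exactly $\ell$ steps. We call $U$ *mergeable* if there are $\ell_0\ge0$ and $\ell\ge1$ such that

- **(M1)** every $\sigma$ has an initial type $\tau$ with $(\tau,\emptyset,\tau)\in Z_{\ell_0}(U)$, and
- **(M2)** $(\tau,S,\tau')\in Z_\ell(U)$ for all $\tau=(\lambda,S)$ and $\tau'$ in $U$.

The set $Z_{\ell+1}(U)$ is a function of $Z_\ell(U)$. So we can always choose $\ell_0,\ell\le H$, where $H$ is the number of sets of positions.

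**Lemma 8.** *The following are equivalent.*

1. *$\mathcal A$ accepts a recovering strategy.*
2. *Some set of types is mergeable.*
3. *$\mathcal A$ accepts a finite-state strategy with bounded recovery.*

*Proof.* The implication from 3 to 1 is trivial.

Assume 1 and take a canonical run. Let $U_n$ be the set of types of the nodes of length $n$. Choose $U$ with $U=U_n$ for infinitely many $n$, and fix one such $n$. Following the run in both components gives (M1) with $\ell_0=n-1$.

For (M2), follow the run below two nodes of length $n$. By recovery, their types coincide after a number of steps that does not depend on the letters read. By König's lemma and acceptance, $O$ also becomes empty after such a number of steps. Both properties persist, and there are finitely many pairs of nodes of length $n$. So any sufficiently large $\ell$ with $U_{n+\ell}=U$ satisfies (M2).

Now assume 2. For each pair in $U^2$, fix a winning strategy for (M2). Its moves are functions of the letters read, so either of its two components can be played on its own.

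We define a *round* of $N=|U|\ell$ steps that can start at any type in $U$. It consists of $|U|$ blocks of length $\ell$. It maintains a set $C\subseteq U$, initially $U$, that contains the current type at the start of each block.

At the start of a block, choose $\tau,\tau'\in C$ as a function of $C$, distinct if possible. The type $\tau$ plays the first component for $(\tau,\tau')$. If $\tau'\ne\tau$, then $\tau'$ plays the second component. Every other $\xi\in C$ plays the first component for $(\xi,\xi)$. After the block, $C$ is replaced by the set of types that its members would have reached.

The set $C$ depends only on the letters of the round. It shrinks in every block until it is a singleton, which happens before the last block begins. In the last block, the first component is therefore played, and $O$ becomes empty. This proves:

> **(∗)** A round ends at a type in $U$ that depends only on the $N$ letters of the round. Every thread that crosses the round visits $F$.

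Use (M1) to reach $U$ at length $\ell_0+1$, and then play rounds forever. By (∗), this run is accepting. It defines a finite-state strategy with recovery time $\ell_0+1+2N$. ∎

### 5.2 Complexity

**Theorem 9.** *Realizability of a CTL formula by a recovering strategy is EXPSPACE-complete. If such a strategy exists, then there is a finite-state one whose recovery time is at most doubly exponential in the size of the instance.*

*Proof.* There are exponentially many types and positions, and a move has exponential size. So we can enumerate all $U$ and compute $Z_0(U),\dots,Z_H(U)$ one after another in exponential space. Lemma 8 gives the upper bound, and its proof gives the recovery time.

For hardness, take a deterministic exponential-space Turing machine for an EXPSPACE-complete language. Modify it to restore its initial configuration upon acceptance, and never to return to that configuration otherwise.

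For a given input, encode configurations as words in $\Delta^{\mathbb Z/2^m\mathbb Z}$, where $\Delta$ is a fixed alphabet and $m$ is polynomial. A computation step is given by a map $T$ with
$$T(c)_j=\phi(c_{j-1},c_j,c_{j+1})$$
for a total function $\phi\colon\Delta^3\to\Delta$. The machine accepts if and only if the initial configuration $c^0$ lies on a cycle of $T$. As the domain of $T$ is finite, this is equivalent to the existence of words $c^1,c^2,\dots$ with $c^{n-1}=T(c^n)$ for all $n\ge1$.

An input letter is an address $j\in\mathbb Z/2^m\mathbb Z$. The output contains a triple $t=(t_{-1},t_0,t_1)\in\Delta^3$. We require:

- at the first position, $\phi(t)=c^0_j$;
- if $(j,t)$ is followed by $(j+d,t')$ with $d\in\{-1,0,1\}$, then $\phi(t')=t_d$.

Let the output also contain copies of the previous address and triple, enforced bit by bit with $\forall\bigcirc$. The second requirement then becomes a propositional invariant of the non-initial nodes. The resulting CTL formula has polynomial size.

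If the machine accepts, choose the words $c^n$ periodically. At time $n$ and address $j$, output $(c^n_{j-1},c^n_j,c^n_{j+1})$. This realizes the formula with recovery time $2$.

Conversely, let a recovering strategy realize the formula. Suppose that two nodes of equal length end in the same address $j$ and have triples that differ in component $d$. Appending $j+d$ to both gives two nodes with a common last address whose triples differ again. Repeating this forever contradicts recovery.

So the triple is a function $t(n,j)$ of the time and the last address. Put $c^{n}_j=\phi(t(n+1,j))$ for $n\ge0$. By the first requirement, $c^0$ is the initial configuration. By the second, $t(n,j)_d=c^n_{j+d}$. Hence $c^{n-1}=T(c^n)$ for all $n\ge1$, and the machine accepts. ∎

### 5.3 Definite Strategies

The strategy of Lemma 8 uses a clock to start its rounds. A definite strategy has to find starting points in the input instead. We use two classical facts.

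**Krieger's marker lemma** [11, Lemma 10.1.8]. For every $N$, there are a radius $R$ and a rule that marks positions of bi-infinite words over $\Sigma$, depending only on the letters within distance $R$, such that:

- distinct marked positions are at least $N$ apart; and
- if no position strictly between $n-N$ and $n+N$ is marked, then the factor from $n-N$ to $n+N$ has a period smaller than $N$.

Both properties are local, so such a rule can be found by exhaustive search.

**The theorem of Fine and Wilf** [12]. A word with periods $p$ and $q$ and length at least $p+q$ has period $\gcd(p,q)$.

**Theorem 10.** *Realizability of a CTL formula by a definite strategy is decidable.*

*Proof.* Suppose that $\mathcal A$ accepts a strategy with window $k$. We construct another accepted strategy whose window has a bound computable from $\mathcal A$ alone. It then suffices to model check finitely many candidates.

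In a canonical run, the type and move at a node of length at least $k$ depend only on its last $k$ letters. So $U_n$ is the same set $U$ for all $n\ge k$. By the proof of Lemma 8, $U$ is mergeable. Take $\ell_0,\ell\le H$, the rounds of length $N=|U|\ell$, and a marking rule for $N$ with radius $R$. Call a move *inner* if all its successors lie in $U$. Every type in $U$ has an inner move.

*Steering.* The *reference type* and *reference move* of a nonempty word $w$ are those of the node $w^k$. If $w=\sigma w'$, then the reference move of $w$ leads under $\sigma$ to the reference type of the rotation $w'\sigma$.

From any type in $U$, some sequence of inner moves along $w^\omega$ reaches the reference type of the current rotation. Indeed, it suffices to follow the canonical run for $k$ steps. A shortest such sequence repeats no pair of a type and a rotation, so its length is at most $|U||w|$.

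To *steer with $w$* means to play the reference move if the current type is the reference type, and otherwise to play the first move of a fixed shortest sequence.

*The new run.* First use (M1) to reach $U$. Start a round at each node of length $n>\max(\ell_0,2R)$ for which position $n-R$ is marked. These rounds do not overlap. At all remaining nodes, check whether the last $2N$ letters exist and have least period $p<N$. If so, steer with the last $p$ letters. Otherwise play a fixed inner move.

Put $D=R+(|U|+2)N$. Suppose that no round starts at the lengths in $[m,m']$, where $m>\max(\ell_0,2R)$ and $m'-m\ge D$. By the two facts above, the factor from $m-R$ to $m'-R$ has a least period $p<N$, and all its factors of length $2N$ have least period $p$. So the run steers along this periodic input from length $m+2N$ to length $m'-R$. These are at least $|U|N$ steps, so it has reached the reference type at length $m'-R$.

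*Acceptance.* On a path with infinitely many rounds, all infinite threads are accepting by (∗). On any other path, the run eventually plays reference moves forever. Its threads then end in threads of the canonical run, which are accepting.

*The window.* Consider a node of length $n\ge k'$, where $k'=D+3N+2R+\ell_0+1$. If a round starts at a length in $[n-N-D,\,n-N]$, then the last $k'$ letters determine the type at its end, by (∗). Otherwise they determine the type at length $n-N-R$, which is a reference type. In both cases, these letters also determine all later moves up to length $n$.

So the new strategy has window $k'$. The numbers $|U|$, $\ell_0$, and $N$ have computable bounds, and hence so do $R$ and $k'$. ∎

### 5.4 rCTL without Weak Until

On arbitrary structures, the operator $\boxdot$ already makes rCTL more expressive than CTL [1]. On recovering strategies it does not. Thus the weak until in the proof of Theorem 2 is essential.

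**Corollary 11.** *Theorems 9 and 10 also hold for rCTL formulas without weak until, with the threshold given as part of the instance.*

*Proof.* By Section 2.2, the properties $\Psi_b$ of all subformulas are described by a linear number of CTL\* formulas. The only operators outside CTL are $\exists\Diamond\Box$, $\forall\Diamond\Box$, and their duals, applied to state formulas. The formula $\exists\Diamond\Box\Psi$ is always equivalent to $\exists\Diamond\exists\Box\Psi$. We claim that, for recovering $f$,
$$\forall\Diamond\Box\Psi\quad\text{is equivalent on $M_f$ to}\quad\exists\Diamond\forall\Box\Psi.$$

If the right side fails at $u$, then every descendant of $u$ has a descendant that violates $\Psi$. So some path from $u$ violates $\Psi$ infinitely often.

Conversely, let $\forall\Box\Psi$ hold at a descendant $v$ of $u$. Take any path from $u$, and let $v'$ be its node of length $|v|$. Every sufficiently late node $v'w$ of the path is a twin of $vw$, and hence satisfies $\Psi$.

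We thus obtain a CTL formula of linear size that is realized by the same recovering strategies, and in particular by the same definite ones. For hardness, write the formula from Theorem 9 without implications, dot it, and use the threshold $1111$. ∎

## 6 Related Works

The logics rCTL and rCTL\* are due to Nayak et al. [1], who build on robust LTL [2]. Other approaches to robust synthesis likewise relate violations of assumptions to violations of guarantees. Examples are the work of Bloem et al. [13] on GR(1) and that of Ehlers and Topcu [14] on intermittent faults. These requirements do not compare the outputs of two executions, and they reduce to ordinary games.

Bounded recovery comes from Doyen et al. [3], who characterize robust circuits and give an algorithm for recognizing them. They distinguish control inputs from disturbance inputs. We treat the case where all inputs are disturbances, so our negative results apply to their setting as well. Definite automata go back to Perles, Rabin, and Shamir [15]. To our knowledge, synthesis from temporal specifications had not been settled for either class when no bound is given. Henzinger, Otop, and Samanta [16] study the verification of Lipschitz robustness. For the Hamming distance, that notion allows an input error to affect an output arbitrarily late, and our proofs do not apply to it.

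The closest positive results concern safety constraints. Salo and Törmä [17] decide whether a block map between sofic shifts has a right inverse that is a block map. The use of markers in Theorem 10 follows this tradition. Van Gool and Marti [18], later with Sweering, study homomorphisms from de Bruijn graphs, which amount to definite strategies for local constraints. Merging states two at a time, as in Lemma 8, is familiar from synchronizing automata [19]. The ranks in Lemma 5 are progress measures in the sense of Klarlund [20].

In delay games, one asks whether some bounded *lookahead* on the input suffices. This is decidable for all $\omega$-regular specifications [21, 22]. Theorem 2 shows that the corresponding question about looking back at the input is undecidable. Undecidability is also known for distributed synthesis [23] and for synthesis from properties of pairs of traces [24], where it arises from components with incomparable information. Here there is a single component that sees every input, and the only requirement on pairs of traces is fixed.

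## 7 Conclusion

We studied the synthesis of systems whose outputs recover from every finite corruption of their inputs. The problem is EXPSPACE-complete for CTL and for rCTL without weak until. It is undecidable for rCTL and for GR(1). The same border of decidability applies to systems that see only a bounded window of their inputs. For rCTL and GR(1), a terminating and complete synthesis procedure therefore needs a further restriction, such as a recovery time supplied by the designer.

We have not determined the least number of fairness conditions that causes undecidability, nor the exact complexity of definite synthesis for CTL. It would also be useful to extend Section 5 to systems in which only some of the inputs can be disturbed.
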